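# Clipped PAC-Bayesian Guarantees for Fairness on Deterministic Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bastian et al. (2026a) certify the group fairness of a deterministic majority vote through the risks of a Gibbs classifier. Their certificate contains a term that does not decrease with the sample size: with a Categorical posterior, it is at least $1/2$ unless one voter decides alone. We remove this term. Our tool is a new inequality, which shows that the PAC-Bayes-kl bound remains true, with coefficient one on the KL divergence, when the posterior-averaged loss of each example is clipped to a suitable interval. The resulting certificates *(i)* converge to the true fairness risk for votes without ties, *(ii)* require no partition problem, and *(iii)* cover any finite number of groups while paying the KL divergence once. The coefficient one cannot be lowered. For two groups of sizes $m_a,m_b$ and votes with margin $\gamma$ on the sample, the fairness generalization gap is asymptotically at most $\gamma^{-1}\sqrt{\mathrm{KL}\,(1/m_a+1/m_b)/2}$, and we show that this is optimal up to a factor $4/3$.

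## 1 Introduction

When a classifier takes part in decisions about people, measuring its fairness on the training data is not enough. A learner rewarded for treating groups alike can overfit this criterion, just as it can overfit accuracy (Laakom et al., 2025). One therefore wants a certificate, that is, a quantity computed from the learning sample that bounds the unfairness on new data with high probability. We study certificates for measures built from differences of group risks, such as Demographic Parity (Dwork et al., 2012) and Equalized Odds (Hardt et al., 2016).

PAC-Bayesian theory gives sharp certificates for the stochastic Gibbs classifier. Bastian et al. (2026a) transferred them to deterministic classifiers, using a risk decomposition of Leblanc and Germain (2025). This transfer has a cost that no amount of data removes. Margin theory avoids that cost, but it multiplies the complexity term by a logarithm or by a constant that comes from symmetrization.

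We show that neither cost is necessary. Our main result, Theorem 4.3, rests on a PAC-Bayes-kl inequality for *clipped* Gibbs risks. Clipping is not linear in the posterior, so the usual change of measure does not apply to it. We instead compare two families of Poisson likelihood ratios, and this comparison loses no constant.

**Organization of the paper.** Section 2 fixes the PAC-Bayesian notation. Section 3 introduces the fairness measures and discusses earlier bounds. Section 4 contains our upper and lower bounds. Section 5 derives a self-bounding algorithm with an oracle guarantee. The longer proofs are in the appendices.

## 2 Supervised Classification Setting

### 2.1 Setting and Notations

Examples $z\in\mathcal Z$ follow an unknown distribution $\mathcal D$, and $S$ is an i.i.d. sample of size $m$. A classifier $h$ incurs a binary loss $\ell(h,z)\in\{0,1\}$. We assume that the hypothesis set $\mathcal H$ has a countably generated $\sigma$-algebra and that $\ell$ is jointly measurable. We write $\mathrm{kl}(p\|r)=p\ln\frac pr+(1-p)\ln\frac{1-p}{1-r}$. The one-sided version $\mathrm{kl}_+(p\|r)$ equals $\mathrm{kl}(p\|r)$ if $p<r$, and $0$ otherwise.

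### 2.2 Classical PAC-Bayesian Theory

Fix a prior $\pi$ on $\mathcal H$. We only consider posteriors $\rho$ with $\mathrm{KL}(\rho\|\pi)<\infty$. The Gibbs classifier has pointwise loss
$$q_\rho(z):=\mathbb E_{h'\sim\rho}\,\ell(h',z).$$
The PAC-Bayes-kl inequality (Seeger, 2002; Maurer, 2004) states that, with probability at least $1-\delta$, every $\rho$ satisfies
$$m\,\mathrm{kl}\big(\mathbb E_S\,q_\rho\,\big\|\,\mathbb E_{\mathcal D}\,q_\rho\big)\le \mathrm{KL}(\rho\|\pi)+\ln\tfrac{2\sqrt m}{\delta}.\tag{1}$$
It relies on the change of measure inequality: for any bounded measurable $\varphi$,
$$\mathbb E_\rho\,\varphi\le\mathrm{KL}(\rho\|\pi)+\ln\mathbb E_\pi\, e^{\varphi}.\tag{2}$$

We relate a deterministic classifier $h$ to $\rho$ through their *agreement* and *margin*,
$$A(z):=\mathbb P_{h'\sim\rho}\big[\ell(h',z)=\ell(h,z)\big],\qquad M(z):=2A(z)-1.$$
We call $h$ a *vote of $\rho$* if $A\ge\frac12$ everywhere. For $\pm1$-valued hypotheses, the sign of $H_\rho(x):=\mathbb E_{h'\sim\rho}\,h'(x)$ is a vote of $\rho$, with $M=|H_\rho|$. The weighted majority vote $\operatorname{sign}\sum_i\alpha_if_i$ of $\pm1$-valued voters is a vote of each posterior used by Bastian et al. (2026a): Categorical, Dirichlet or Gaussian with parameter $\boldsymbol\alpha$.

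## 3 Group Fairness Setting

### 3.1 Setting and Fairness Measures

Each example belongs to one group $g$ of a finite set $\mathcal G$. Let $\mathcal D_g$ be the conditional distribution of group $g$, and $S_g$ the corresponding part of the sample, of size $m_g\ge1$. All probabilities are conditional on the group memberships in $S$, so the samples $S_g\sim\mathcal D_g^{m_g}$ are independent. The true and empirical group risks are $R_g(h)$ and $\widehat R_g(h)$.

In the spirit of Agarwal et al. (2018), we describe a fairness measure by a finite set $\Omega\subset\mathbb R^{\mathcal G}$ of linear contrasts, which may depend on the sizes $m_g$:
$$\mathrm{RF}(h):=\max_{\omega\in\Omega}\sum_g\omega_gR_g(h),\qquad \widehat{\mathrm{RF}}(h):=\max_{\omega\in\Omega}\sum_g\omega_g\widehat R_g(h).\tag{3}$$

**Two groups.** The choice $\mathcal G=\{a,b\}$ and $\Omega=\{(1,-1),(-1,1)\}$ gives $|R_a-R_b|$, the fairness risk of Bastian et al. (2026a). With the loss $\mathbf 1[h(x)\ne+1]$, this is Demographic Parity (DP). Restricted to positive examples, it is Equal Opportunity.

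**Equalized Odds.** The groups are the pairs (attribute, label). A weighted sum of two absolute differences is a maximum of four contrasts.

**Many groups.** The largest pairwise gap uses one contrast per ordered pair of groups. The mean deviation $\sum_g\frac{m_g}m\big|R_g-\sum_{g'}\frac{m_{g'}}mR_{g'}\big|$ uses at most $2^{|\mathcal G|}$ contrasts, each with $\sum_g\omega_g^2/m_g\le1/m$.

### 3.2 Existing Generalization Bounds for Fairness

**Related Works.** Fairness generalization has been studied through uniform convergence (Woodworth et al., 2017; Agarwal et al., 2018), mutual information (Laakom et al., 2025), and PAC-Bayes for Gibbs classifiers (Oneto et al., 2020). In multi-task learning, Zakerinia and Lampert (2025) bound a sum of kl terms by a single complexity term. We borrow this form of statement, which they prove for Gibbs risks. Recent derandomization results concern a vote drawn at random (Bastian et al., 2026b) or smooth losses (Lemire Paquin et al., 2026).

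Margin bounds also yield consistent fairness certificates, if one applies them to a loss and to its complement in each group. Those with a kl form inflate the complexity term to make a sampling error small (Langford et al., 2001; Biggs et al., 2022), following Schapire et al. (1998). Kakade et al. (2008) avoid the resulting logarithm by symmetrization and contraction (Ledoux and Talagrand, 1991), but they lose the kl form and its constant. For finite voter sets, Larsen and Schalburg (2025) obtain the optimal order, with an unspecified constant. To our knowledge, no earlier margin bound keeps both the kl form and the coefficient of the KL divergence in (1).

**A PAC-Bayesian Bound for Deterministic Classifiers.** The main theorem of Bastian et al. (2026a) assumes bounds on the conditional means of $q_\rho$ given $\ell(h,z)$. In the three cases where they compute such bounds, these come from a pointwise inequality $t\le A\le1-s$. The value $t\ge\frac12$ is found by solving the NP-hard partition problem on $\boldsymbol\alpha$. Their theorem then takes the following form.

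**Theorem 3.1** (Bastian et al., 2026a). *For $g\in\{a,b\}$, let $[L_g,U_g]$ be the set of $r$ such that*
$$m_g\,\mathrm{kl}(\mathbb E_{S_g}q_\rho\|r)\le\mathrm{KL}(\rho\|\pi)+\ln(8\sqrt{m_g}/\delta).$$
*With probability at least $1-\delta$, for all $\rho$, $h$ and $s<t$ such that $t\le A\le1-s$ everywhere,*
$$|R_a(h)-R_b(h)|\le\frac{\max\{U_a-L_b,\ U_b-L_a\}}{t-s}+\frac{1-t-s}{t-s}.\tag{4}$$

The last term does not depend on the sample size, and it can be large.

**Proposition 3.2.** *The right-hand side of (4) is at least $1$ when $t=\frac12$. For a Categorical posterior with $\max_i\alpha_i\le\frac12$, it is at least $\frac12$ for the values of $s,t$ given by the partition problem.*

*Proof.* The first term of (4) is nonnegative, and the second equals $1$ when $t=\frac12$. In the Categorical case, $s=0$ and $t$ is the weight of the heavier side of the most balanced partition of $\boldsymbol\alpha$. Some set of voters has weight in $[\frac13,\frac23]$: take one weight of at least $\frac13$ if there is one, and otherwise add weights until their sum reaches $\frac13$. Hence $t\le\frac23$ and $(1-t)/t\ge\frac12$. ∎

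If instead $\max_i\alpha_i>\frac12$, the vote coincides with a single voter.

## 4 Clipped Fairness Generalization Bounds

We first bound clipped Gibbs risks (Section 4.1). We then treat deterministic classifiers (Section 4.2), specialize to majority votes (Section 4.3), and prove lower bounds (Section 4.4).

### 4.1 Clipped Gibbs Risks

A *window* is an interval $w=[s,t]$ such that
$$0\le s<t,\qquad \tfrac12\le t<1,\qquad s+t\le1.$$
Let $[q]_w:=\min\{t,\max\{s,q\}\}$. The *clipped Gibbs risks* are
$$C_g(\rho):=\mathbb E_{z\sim\mathcal D_g}[q_\rho(z)]_w,\qquad \widehat C_g(\rho):=\frac1{m_g}\sum_{z\in S_g}[q_\rho(z)]_w.$$
We also set
$$\xi_w:=\sum_g\ln\Big(23\,m_g^{3/2}\ln\frac e{1-t}\Big),\qquad \sigma_\omega^2:=\frac12\sum_g\frac{\omega_g^2}{(\sqrt{m_g}-1/2)^2}.$$

**Theorem 4.1** (Clipped PAC-Bayes inequalities). *Fix $\mathcal D$, $\mathcal H$, $\pi$, a binary loss, a window $w$, a vector $\omega\in[0,\infty)^{\mathcal G}$ and $\delta\in(0,1]$. Each of the following holds with probability at least $1-\delta$, for all $\rho$ simultaneously:*
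$$\sum_gm_g\,\mathrm{kl}_+\big(\widehat C_g(\rho)\,\|\,C_g(\rho)\big)\le\mathrm{KL}(\rho\|\pi)+\xi_w+\ln\tfrac1\delta,\tag{5}$$
$$\sum_g\omega_g\big(C_g(\rho)-\widehat C_g(\rho)\big)\le\sigma_\omega\bigg[\sqrt{\mathrm{KL}(\rho\|\pi)+1}+(t-s)\sqrt{\ln\frac{(\mathrm{KL}(\rho\|\pi)+2)^2}{\delta}}\bigg].\tag{6}$$

*Proof.* See Appendix A. ∎

The idea is as follows. If the group sizes are made Poisson, the exponential moment behind a PAC-Bayes bound becomes the expected maximum of a weighted family of likelihood ratios. This quantity measures how well the members of the family can be told apart. Clipping brings their intensities closer together, so it can only make that task harder.

### 4.2 Deterministic Classifiers

For a contrast $\omega$, let $\ell^\omega$ equal $\ell$ on the groups with $\omega_g\ge0$ and $1-\ell$ on the others. Let $C^\omega(\rho)$ and $\widehat C^\omega(\rho)$ be the vectors of clipped Gibbs risks for this loss. For $r\in[s,t]^{\mathcal G}$, define
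$$\Phi_\omega(r):=\sum_g|\omega_g|\,\frac{r_g-s}{t-s}-\sum_{g:\,\omega_g<0}|\omega_g|,\qquad \widehat{\mathrm{RF}}_w(\rho):=\max_{\omega\in\Omega}\Phi_\omega\big(\widehat C^\omega(\rho)\big).$$
We measure the mass of examples with low agreement by
$$\beta_{\mathcal D}(\tau):=\max_{\omega\in\Omega}\sum_g|\omega_g|\,\mathbb P_{z\sim\mathcal D_g}[A(z)<\tau],$$
and we write $\beta_S(\tau)$ for its empirical version. Both depend on $(\rho,h)$.

**Lemma 4.2.** *For all $\rho$, $h$, windows $w$ and $\omega\in\Omega$,*
$$-\beta_{\mathcal D}(t)\ \le\ \Phi_\omega\big(C^\omega(\rho)\big)-\sum_g\omega_gR_g(h)\ \le\ \beta_{\mathcal D}(1-s).$$
*The same holds for the empirical quantities. In particular, $\widehat{\mathrm{RF}}_w(\rho)=\widehat{\mathrm{RF}}(h)$ if $A\ge1-s$ on $S$.*

*Proof.* We have
$$\sum_g\omega_gR_g(h)=\sum_g|\omega_g|\,\mathbb E_{\mathcal D_g}\ell^\omega(h,z)-\sum_{g:\,\omega_g<0}|\omega_g|.$$
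Let $q=\mathbb E_{h'\sim\rho}\,\ell^\omega(h',z)$ and $\psi=([q]_w-s)/(t-s)\in[0,1]$. If $\ell^\omega(h,z)=1$, then $q=A(z)$, so $\psi=1$ unless $A(z)<t$. If $\ell^\omega(h,z)=0$, then $q=1-A(z)$, so $\psi=0$ unless $A(z)<1-s$. Therefore
$$-\mathbf 1[A(z)<t]\le\psi-\ell^\omega(h,z)\le\mathbf 1[A(z)<1-s].$$
Averaging in each group gives the inequalities. The last claim uses $t\le1-s$. ∎

We can now state the main result. Let $\nu$ be a probability distribution on a countable set of windows, chosen before seeing $S$. With $\sigma:=\max_{\omega\in\Omega}\sigma_\omega$, set
$$B(\rho,w):=\mathrm{KL}(\rho\|\pi)+\xi_w+\ln\frac{|\Omega|}{\delta\,\nu(w)},$$
$$\operatorname{pen}(\rho,w):=\sigma\bigg[\frac{\sqrt{\mathrm{KL}(\rho\|\pi)+1}}{t-s}+\sqrt{\ln\frac{|\Omega|\,(\mathrm{KL}(\rho\|\pi)+2)^2}{\delta\,\nu(w)}}\bigg].$$

**Theorem 4.3.** *Fix $\mathcal D$, $\mathcal H$, $\pi$, $\Omega$, $\nu$ and $\delta\in(0,1]$. Each of the following holds with probability at least $1-\delta$, simultaneously for all posteriors $\rho$, all classifiers $h$ and all windows $w=[s,t]$ with $\nu(w)>0$:*
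$$\mathrm{RF}(h)\le\max\Big\{\Phi_\omega(r):\ \omega\in\Omega,\ r\in[s,t]^{\mathcal G},\ \sum_gm_g\,\mathrm{kl}\big(\widehat C^\omega_g(\rho)\|r_g\big)\le B(\rho,w)\Big\}+\beta_{\mathcal D}(t),\tag{7}$$
$$\mathrm{RF}(h)\le\widehat{\mathrm{RF}}_w(\rho)+\operatorname{pen}(\rho,w)+\beta_{\mathcal D}(t).\tag{8}$$
*The term $\beta_{\mathcal D}(t)$ is zero under the assumption of Theorem 3.1. When $t=\frac12$, it is zero for every vote of $\rho$.*

*Proof.* For each pair $(\omega,w)$, apply Theorem 4.1 to the loss $\ell^\omega$ and the weights $|\omega_g|$, with confidence parameter $\delta\nu(w)/|\Omega|$. Take a union bound. By Lemma 4.2,
$$\mathrm{RF}(h)\le\max_{\omega\in\Omega}\Phi_\omega(C^\omega(\rho))+\beta_{\mathcal D}(t).$$
By (5), the vector $r_g=\max\{C_g^\omega(\rho),\widehat C_g^\omega(\rho)\}$ is feasible in (7). Since $\Phi_\omega$ is nondecreasing in each coordinate, (7) follows. Dividing (6) by $t-s$ gives $\Phi_\omega(C^\omega(\rho))\le\Phi_\omega(\widehat C^\omega(\rho))+\operatorname{pen}(\rho,w)$, and hence (8). ∎

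For each $\omega$, the maximum in (7) is a convex program in $|\mathcal G|$ variables. We now compare the result with Theorem 3.1.

**Proposition 4.4.** *Consider the two-group fairness risk, and suppose that $t\le A\le1-s$ everywhere for a window $w=[s,t]$.*

1. *If $L_g$ and $U_g$ are computed with the same complexity term $B(\rho,w)$, then the bound (7) is at most the bound (4) on every sample.*
2. *If $t>\frac12$, then (8) with the window $[1-t,t]$ reads*
$$\mathrm{RF}(h)\le\widehat{\mathrm{RF}}(h)+\operatorname{pen}(\rho,[1-t,t]).$$

*Proof.* The Gibbs loss for $\ell^\omega$ equals $A$ or $1-A$, so it is at least $s$, and clipping can only lower it. The upper inverse of kl is nondecreasing in the empirical risk. Thus, for $\omega=(1,-1)$, every feasible $r$ has $r_a\le U_a$ and $r_b\le1-L_b$. It follows that
$$\Phi_\omega(r)=\frac{r_a+r_b-s-t}{t-s}\le\frac{U_a-L_b+1-t-s}{t-s}.$$
The other contrast is symmetric. The second claim follows from Lemma 4.2. ∎

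The second item has no additive floor: its penalty is of order $1/\sqrt{\min_gm_g}$. For example, take three equally weighted voters among $100$, a uniform prior, $m_a=m_b=20{,}000$ and $\delta=0.05$. The bound (4) is at least $0.5$. With $\nu([\frac13,\frac23])=\frac1{12}$, the bound (8) is below $\widehat{\mathrm{RF}}(h)+0.068$.

Our logarithmic terms are larger than those of Theorem 3.1, so (4) can still be smaller when $A$ is everywhere close to $1$. However, (4) only uses (1) twice, each time at level $\delta/4$. The minimum of (4) and either of our bounds at level $\delta/2$ is therefore valid with probability at least $1-\delta$.

### 4.3 Specialization to Weighted Majority Votes

Taking $t=\frac12$ removes the partition problem. For $j\ge1$, let $w_j:=[\frac12-\frac1{2j},\frac12]$ and $\nu(w_j):=\frac1{j(j+1)}$.

**Corollary 4.5.** *With probability at least $1-\delta$, every $\rho$ and every vote $h$ of $\rho$ satisfy*
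$$\mathrm{RF}(h)\le\mathbf B_S(\rho):=\inf_{j\ge1}\big\{\widehat{\mathrm{RF}}_{w_j}(\rho)+\operatorname{pen}(\rho,w_j)\big\}.$$
*Moreover, fix $\Omega$, $\rho$ and a vote $h$ with $\mathbb P_{\mathcal D}[M=0]=0$. Then $\mathbf B_S(\rho)\to\mathrm{RF}(h)$ almost surely as $\min_gm_g\to\infty$.*

*Proof.* The bound is (8). By Lemma 4.2, for every $j$,
$$\widehat{\mathrm{RF}}(h)\le\mathbf B_S(\rho)\le\widehat{\mathrm{RF}}(h)+\beta_S\big(\tfrac12+\tfrac1{2j}\big)+\operatorname{pen}(\rho,w_j).$$
Apply the law of large numbers with $j$ fixed, then let $j\to\infty$. ∎

**On the leading term.** Symmetrization and contraction in each group give the leading term $\frac2{t-s}\sum_g|\omega_g|\sqrt{\mathrm{KL}/(2m_g)}$. For two large groups of equal size, this is $2\sqrt2$ times ours, which amounts to eight times more data. A factor $2$ comes from symmetrization, and a factor $\sqrt2$ from treating the groups separately.

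For the mean deviation over $|\mathcal G|$ balanced groups, a group-by-group analysis has order $\sqrt{|\mathcal G|\,\mathrm{KL}/m}/(t-s)$. Since $\sigma^2\le2/m$ for this measure, our penalty has order $\sqrt{(\mathrm{KL}+1)/m}/(t-s)+\sqrt{|\mathcal G|/m}$, apart from the confidence term.

**On small risks.** Inequality (5) also contains the known fast rates. Consider one group, and fix $\gamma$ and $T$ with $s:=e^{-T\gamma^2/8}\le\frac14$. Apply (5) to $\rho^{\otimes T}$ and $\pi^{\otimes T}$, with the loss $\mathbf 1[\frac yT\sum_ih_i(x)\le\frac\gamma2]$ and the window $[s,\frac12]$. By Hoeffding's inequality, the clipped loss equals $\frac12$ when $yH_\rho(x)\le0$, and equals $s$ when $yH_\rho(x)>\gamma$.

Let $\widehat L$ be the fraction of $S$ with $yH_\rho(x)\le\gamma$, and let $\varepsilon=(T\,\mathrm{KL}(\rho\|\pi)+\xi_w+\ln\frac1\delta)/m$. The usual relaxation $C\le\widehat C+\sqrt{2\widehat C\varepsilon}+2\varepsilon$ gives
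$$\mathbb P_{\mathcal D}[yH_\rho(x)\le0]\le\widehat L+4\sqrt{(\widehat L+2s)\,\varepsilon}+8\varepsilon.$$
For finite $\mathcal H$, take a uniform prior, a union bound over $T$, and $s$ of order $\widehat L+\ln|\mathcal H|/(\gamma^2m)$. This recovers the rate of Larsen and Schalburg (2025) at a fixed margin, with $\ln(m/\delta)$ in place of $\ln(e/\delta)$.

### 4.4 Tightness of the Bounds

We first show that the coefficient of the KL divergence is optimal for every window.

**Proposition 4.6.** *Fix a window $w$, $\delta<1$ and $c\in[0,1)$. If $\mathrm{KL}(\rho\|\pi)$ is replaced by $c\,\mathrm{KL}(\rho\|\pi)$ in $B(\rho,w)$, then (7) is false, already for two-group DP.*

*Proof.* Let $m_a=m_b=n$. Group $a$ is uniform on $n^2$ points. Group $b$ is concentrated on one further point, where all hypotheses have loss $0$. Under $\pi$, the losses at the $n^2$ points are independent Bernoulli$(t)$ variables. The posterior $\rho$ changes the parameter to $s$ at the sampled points, so $\mathrm{KL}(\rho\|\pi)\le n\,\mathrm{kl}(s\|t)$.

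Let $h$ have loss $1$ exactly at the unsampled points of group $a$. Then $A\ge t$ everywhere, and $\mathrm{RF}(h)\ge1-1/n$.

For either contrast, the group $g$ with $\omega_g=1$ has $\widehat C^\omega_g=s$, and $\Phi_\omega(r)\le(r_g-s)/(t-s)$. The modified constraint gives
$$\mathrm{kl}(s\|r_g)\le c\,\mathrm{kl}(s\|t)+O\big(\tfrac{\ln n}{n}\big).$$
The modified bound thus stays away from $1$, and it fails on every sample when $n$ is large. ∎

This example involves a very unfair classifier. The next result shows that little can be gained for nearly fair votes either.

Fix $\delta\in(0,1)$ and $\gamma\in(0,1]$, and consider two-group DP. Given $K,m_a,m_b$, let $\mathcal E$ be the infimum of the numbers $\varepsilon$ with the following property. For all $\mathcal D$, all $\pm1$-valued $\mathcal H$ and all $\pi$, with probability at least $1-\delta$, every $\rho$ with $\mathrm{KL}(\rho\|\pi)\le K$ and $|H_\rho|\ge\gamma$ *on the sample* satisfies
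$$\mathrm{RF}(\operatorname{sign}H_\rho)\le\widehat{\mathrm{RF}}(\operatorname{sign}H_\rho)+\varepsilon.$$

**Theorem 4.7.** *Let $\mathcal E^\star:=\frac1\gamma\sqrt{\frac K2\big(\frac1{m_a}+\frac1{m_b}\big)}$.*

1. *If $K\to\infty$ and $K/\min\{m_a,m_b\}\to0$, then $\limsup\mathcal E/\mathcal E^\star\le1$.*
2. *We have $\displaystyle\liminf_{K\to\infty}\ \liminf_{m_a,m_b\to\infty}\ \mathcal E/\mathcal E^\star\ge\max\{\gamma,\tfrac34\}$.*

*Proof.* See Appendix B. ∎

## 5 A Consistent Self-Bounding Algorithm

For $\lambda\in[0,1]$, consider the trade-off
$$F(h):=(1-\lambda)\sum_g\tfrac{m_g}mR_g(h)+\lambda\,\mathrm{RF}(h).$$
The true group proportions can replace $m_g/m$ if they are known. The trade-off has the form (3), with the contrasts $\big((1-\lambda)\frac{m_g}m+\lambda\omega_g\big)_g$. In this section, $\Omega$, $\mathbf B_S$, $\operatorname{pen}$ and $\beta_{\mathcal D}$ refer to these contrasts.

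Let $\mathcal Q$ be a family of posteriors, each with a vote $h_\rho$. The algorithm minimizes $\mathbf B_S(\rho)$ over $\mathcal Q$. For each $j$, the objective is built from $q_\rho$ and the KL divergence by smooth operations, maxima and minima. Subgradient methods therefore apply to the deterministic certificate itself. The certificate holds at every iterate, and a minimizer has the following guarantee.

**Corollary 5.1.** *Let $\hat\rho$ minimize $\mathbf B_S$ over $\mathcal Q$. For any fixed $\rho\in\mathcal Q$ and $j\ge1$, with probability at least $1-2\delta$,*
$$F(h_{\hat\rho})\le F(h_\rho)+\beta_{\mathcal D}\big(\tfrac12+\tfrac1{2j}\big)+2\operatorname{pen}(\rho,w_j),$$
*where $\beta_{\mathcal D}$ is computed for $(\rho,h_\rho)$.*

*Proof.* By Corollary 4.5, with probability at least $1-\delta$,
$$F(h_{\hat\rho})\le\mathbf B_S(\hat\rho)\le\widehat{\mathrm{RF}}_{w_j}(\rho)+\operatorname{pen}(\rho,w_j).$$
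By Hoeffding's inequality, with probability at least $1-\delta$, every contrast satisfies
$$\Phi_\omega(\widehat C^\omega(\rho))\le\Phi_\omega(C^\omega(\rho))+\sigma\sqrt{\ln(|\Omega|/\delta)}.$$
The last term is at most $\operatorname{pen}(\rho,w_j)$, and Lemma 4.2 concludes. ∎

The objective is not convex. We make no claim about the cost of minimizing it globally, and we have not evaluated it experimentally.

## 6 Conclusion

Clipping the Gibbs loss preserves the PAC-Bayes-kl inequality, up to its logarithmic term. This gives fairness certificates for deterministic votes that are consistent, cover many groups, and have an optimal coefficient on the KL divergence. Two questions remain open. The first is the exact constant in Theorem 4.7 when $\gamma<1$. The second concerns plurality votes with more than two classes: Theorem 4.3 applies to them, but $\beta_{\mathcal D}(\frac12)$ need not vanish.

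## References

- Agarwal, A., Beygelzimer, A., Dudík, M., Langford, J., and Wallach, H. A reductions approach to fair classification. *ICML*, 2018.
- Bastian, J., Leblanc, B., Germain, P., Habrard, A., Largeron, C., Metzler, G., Morvant, E., and Viallard, P. PAC-Bayesian generalization guarantees for fairness on stochastic and deterministic classifiers. arXiv:2602.11722, 2026a.
- Bastian, J., Leblanc, B., Germain, P., Habrard, A., Metzler, G., Morvant, E., and Viallard, P. On the disintegration of the stochastic majority vote: From PAC-Bayesian bounds to a self-bounding algorithm. arXiv:2609.16803, 2026b.
- Biggs, F., Zantedeschi, V., and Guedj, B. On margins and generalisation for voting classifiers. *NeurIPS*, 2022.
- Dwork, C., Hardt, M., Pitassi, T., Reingold, O., and Zemel, R. Fairness through awareness. *ITCS*, 2012.
- Hardt, M., Price, E., and Srebro, N. Equality of opportunity in supervised learning. *NeurIPS*, 2016.
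- Kakade, S., Sridharan, K., and Tewari, A. On the complexity of linear prediction: Risk bounds, margin bounds, and regularization. *NeurIPS*, 2008.
- Karlin, S. and Rubin, H. The theory of decision procedures for distributions with monotone likelihood ratio. *Annals of Mathematical Statistics*, 1956.
- Laakom, F., Chen, H., Schmidhuber, J., and Bu, Y. Fairness overfitting in machine learning: An information-theoretic perspective. *ICML*, 2025.
- Langford, J., Seeger, M., and Megiddo, N. An improved predictive accuracy bound for averaging classifiers. *ICML*, 2001.
- Larsen, K. G. and Schalburg, N. Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets. arXiv:2511.20407, 2025.
- Leblanc, B. and Germain, P. A framework for bounding deterministic risk with PAC-Bayes: Applications to majority votes. arXiv:2510.25569, 2025.
- Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.
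- Lehmann, E. L. Comparing location experiments. *Annals of Statistics*, 1988.
- Lemire Paquin, A., Chaib-Draa, B., and Giguère, P. Smoothness-based derandomization of PAC-Bayes bounds. arXiv:2606.19105, 2026.
- Maurer, A. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.
- McDiarmid, C. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
- Mourtada, J. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.
- Oneto, L., Donini, M., Pontil, M., and Shawe-Taylor, J. Randomized learning and generalization of fair and private classifiers: From PAC-Bayes to stability and differential privacy. *Neurocomputing*, 2020.
- Schapire, R., Freund, Y., Bartlett, P., and Lee, W. S. Boosting the margin: A new explanation for the effectiveness of voting methods. *Annals of Statistics*, 1998.
- Seeger, M. PAC-Bayesian generalisation error bounds for Gaussian process classification. *JMLR*, 2002.
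- Woodworth, B., Gunasekar, S., Ohannessian, M., and Srebro, N. Learning non-discriminatory predictors. *COLT*, 2017.
- Zakerinia, H. and Lampert, C. H. Fast rate bounds for multi-task and meta-learning with different sample sizes. *NeurIPS*, 2025.

## A Proof of Theorem 4.1

The pairs $(d\rho/d\pi,\mathrm{KL}(\rho\|\pi))$ form a subset of the separable space $L^1(\pi)\times\mathbb R$. The functions $q_\rho$ vary continuously, in the uniform norm, with $d\rho/d\pi$. Every supremum over $\rho$ below can therefore be taken over a fixed countable set. By monotone convergence, it suffices to bound expectations of maxima over finite families of posteriors.

### A.1 Clipping Poisson likelihood ratios

Let $P_\theta$ be the Poisson distribution with mean $\theta$. The first lemma uses the classical monotone likelihood ratio argument for comparing experiments (Karlin and Rubin, 1956; Lehmann, 1988). Mourtada (2023) proves a comparison of a similar kind for Gaussian densities.

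**Lemma A.1.** *Let $c_1,\dots,c_J>0$ and $\theta_1,\dots,\theta_J>0$. Let $\bar\theta_j$ be the projection of $\theta_j$ onto a compact interval $I\subset(0,\infty)$. Then*
$$\sum_{n\ge0}\max_jc_jP_{\bar\theta_j}(n)\le\sum_{n\ge0}\max_jc_jP_{\theta_j}(n).$$

*Proof.* Among indices with the same $\bar\theta_j$, keep only one with the largest $c_j$. This leaves the left side unchanged and does not increase the right side. We may thus assume $\bar\theta_1<\dots<\bar\theta_J$. If $J=1$, both sides equal $c_1$.

Suppose $J\ge2$. Only $\bar\theta_1$ can be the left endpoint of $I$, and only $\bar\theta_J$ can be the right endpoint. Hence $\theta_1\le\bar\theta_1$, $\theta_J\ge\bar\theta_J$, and $\theta_j=\bar\theta_j$ for $1<j<J$.

Let $E_j$ be the set of $n$ for which $j$ is the smallest maximizer on the left side. For $i<j$, the ratio $P_{\bar\theta_j}(n)/P_{\bar\theta_i}(n)$ increases with $n$. So $E_1$ is an initial segment of $\mathbb N$ and $E_J$ is a final segment, either of which may be empty. Poisson distributions are stochastically increasing in their mean, so $P_{\bar\theta_j}(E_j)\le P_{\theta_j}(E_j)$ for every $j$. Since the sets $E_j$ partition $\mathbb N$,
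$$\sum_n\max_jc_jP_{\bar\theta_j}(n)=\sum_jc_jP_{\bar\theta_j}(E_j)\le\sum_jc_jP_{\theta_j}(E_j)\le\sum_n\max_jc_jP_{\theta_j}(n).\qquad∎$$

Extend each $S_g$ to an infinite i.i.d. sequence $(z_{g,i})_{i\ge1}$. Draw $N_g\sim P_{m_g}$, independently of each other and of these sequences. The multiset $\Pi=\{z_{g,i}:g\in\mathcal G,\ i\le N_g\}$ is a Poisson process with intensity $\mu=\sum_gm_g\mathcal D_g$. For a measurable $f$ bounded away from $0$ and $\infty$, define
$$\mathrm{LR}(f):=\exp\Big(\sum_{z\in\Pi}\ln f(z)-\int(f-1)\,d\mu\Big).$$
Then $\mathbb E\,\mathrm{LR}(f)=1$.

**Lemma A.2.** *For each $g$, let $I_g\subset(0,\infty)$ be a compact interval. For $z$ in group $g$, let $\bar f(z)$ be the projection of $f(z)$ onto $I_g$. For all $f_1,\dots,f_J$ as above and all $c_j>0$,*
$$\mathbb E\max_jc_j\,\mathrm{LR}(\bar f_j)\le\mathbb E\max_jc_j\,\mathrm{LR}(f_j).$$

*Proof.* Suppose first that the $f_j$ are constant on the cells of a finite partition that refines the groups. Discard the null cells. Let $\mu_k$ be the intensity of cell $k$, and $f_{jk}$ the value of $f_j$ on it. The cell counts are independent with laws $P_{\mu_k}$, so
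$$\mathbb E\max_jc_j\,\mathrm{LR}(f_j)=\sum_{(n_k)}\max_jc_j\prod_kP_{\mu_kf_{jk}}(n_k).$$
Take a cell $k$ in group $g$. Fix the other counts and absorb their factors into the $c_j$. By Lemma A.1 with the interval $\mu_kI_g$, projecting the values $f_{jk}$ does not increase the sum. Repeat this for each cell.

In general, approximate the $f_j$ uniformly by simple functions with the same upper and lower bounds. Both integrands are at most $b^{|\Pi|+1}$ for some constant $b$, which is integrable. Dominated convergence concludes. ∎

### A.2 An exponential inequality

Call a pair $(u,v)$ *admissible* if $0<u\le v$ and $s^2v\le(1-s)^2u$.

**Lemma A.3.** *Let $(u,v)$ be admissible, and let $\Delta(q):=uq+v(1-q)-u^qv^{1-q}$. Then $\Delta(q)\le\Delta([q]_w)$ for all $q\in[0,1]$.*

*Proof.* If $u=v$, then $\Delta=0$. Otherwise let $x=\frac14\ln(v/u)>0$. The function $\Delta$ is concave, and its derivative vanishes at
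$$q^\star=\frac1{4x}\ln\frac{4x}{1-e^{-4x}}=\frac12-\frac1{4x}\ln\frac{\sinh2x}{2x}.$$
Thus $q^\star\le\frac12\le t$. We also have $\frac{\sinh2x}{2x}=\cosh x\,\frac{\sinh x}x\le\cosh^2x$ and $\ln\cosh x\le x\tanh x$. Hence
$$q^\star\ge\frac{1-\tanh x}2=\frac1{1+\sqrt{v/u}}\ge s,$$
where the last step is admissibility. So $q^\star\in w$, and $[q]_w$ lies between $q$ and $q^\star$. Concavity concludes. ∎

**Lemma A.4.** *Fix an admissible pair $(u_g,v_g)$ for each group, and define*
$$X(\rho):=\sum_g\bigg\{\sum_{i\le N_g}\Big([q_\rho(z_{g,i})]_w\ln u_g+\big(1-[q_\rho(z_{g,i})]_w\big)\ln v_g\Big)+m_g\Big(1-u_gC_g(\rho)-v_g\big(1-C_g(\rho)\big)\Big)\bigg\}.$$
*Then $\mathbb E\sup_\rho e^{X(\rho)-\mathrm{KL}(\rho\|\pi)}\le1$.*

*Proof.* We view $u$, $v$ and $\Delta$ as depending on $z$ through its group. Set
$$f_h=u^{\ell(h,\cdot)}v^{1-\ell(h,\cdot)},\qquad f_\rho=u^{q_\rho}v^{1-q_\rho},\qquad c_\rho=\exp\Big(-\mathrm{KL}(\rho\|\pi)-\int\Delta(q_\rho)\,d\mu\Big).$$
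We have $\mathbb E_{h\sim\rho}\ln f_h=\ln f_\rho$. Since the loss is binary, we also have $\mathbb E_{h\sim\rho}f_h=f_\rho+\Delta(q_\rho)$. By (2),
$$c_\rho\,\mathrm{LR}(f_\rho)=\exp\big(\mathbb E_{h\sim\rho}\ln\mathrm{LR}(f_h)-\mathrm{KL}(\rho\|\pi)\big)\le\mathbb E_{h\sim\pi}\,\mathrm{LR}(f_h).$$
The right side does not depend on $\rho$ and has mean $1$.

On group $g$, the map $q\mapsto u_g^qv_g^{1-q}$ is monotone. Let $I_g$ be the image of $w$ under it. The projection of $f_\rho$ is then $\bar f_\rho=u^{[q_\rho]_w}v^{1-[q_\rho]_w}$, and Lemma A.2 gives $\mathbb E\sup_\rho c_\rho\,\mathrm{LR}(\bar f_\rho)\le1$. Finally, by Lemma A.3,
$$X(\rho)-\mathrm{KL}(\rho\|\pi)=\ln\mathrm{LR}(\bar f_\rho)-\int\Delta([q_\rho]_w)\,d\mu-\mathrm{KL}(\rho\|\pi)\le\ln\big(c_\rho\,\mathrm{LR}(\bar f_\rho)\big).\qquad∎$$

We use this lemma through the function
$$\Lambda_{u,v}(p,r):=p\ln u+(1-p)\ln v+1-ur-v(1-r).$$
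The pair $(1,1)$ is admissible, and $\Lambda_{1,1}=0$. For $s\le p<r\le t$, let $u^\star=p/r$ and $v^\star=(1-p)/(1-r)$. Expanding both sides shows that
$$\mathrm{kl}(p\|r)-\Lambda_{u,v}(p,r)=r\Big[u-u^\star-u^\star\ln\frac u{u^\star}\Big]+(1-p)\Big[\frac v{v^\star}-1-\ln\frac v{v^\star}\Big],\tag{9}$$
where $u^\star\ln(u/u^\star)=0$ if $u^\star=0$.

Every pair with $u>0$ and $u^\star\le u\le1\le v\le v^\star$ is admissible. This is clear if $s=0$. Otherwise, since $r\le t\le1-s$,
$$\frac vu\le\frac r{1-r}\cdot\frac{1-p}p\le\Big(\frac{1-s}s\Big)^2.$$

### A.3 Proof of (5)

Stirling's bound gives $\mathbb P[N_g=m_g]\ge1/(e\sqrt{m_g})$. Restrict the expectation in Lemma A.4 to the event that $N_g=m_g$ for all $g$. This yields
$$\mathbb E_S\sup_\rho\exp\Big(\sum_gm_g\Lambda_{u_g,v_g}\big(\widehat C_g(\rho),C_g(\rho)\big)-\mathrm{KL}(\rho\|\pi)\Big)\le\prod_ge\sqrt{m_g}.\tag{10}$$

For group $g$, consider the grid of admissible pairs with
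$$\sqrt u\in\Big\{1-\frac i{2\sqrt{m_g}}:0\le i<2\sqrt{m_g}\Big\},\qquad \ln v\in\Big\{\frac i{\sqrt{m_g}}:0\le i\le\sqrt{m_g}\ln\frac1{1-t}\Big\},$$
where $i$ is an integer. It has at most $3m_g\ln\frac e{1-t}$ elements.

We claim that, for all $p,r\in w$, some pair of the grid satisfies
$$m_g\Lambda_{u,v}(p,r)\ge m_g\,\mathrm{kl}_+(p\|r)-1.$$
If $p\ge r$, take $(1,1)$. Otherwise, round $\sqrt{u^\star}$ up and $\ln v^\star$ down to the values above, noting that $v^\star\le1/(1-t)$. The resulting pair is admissible.

For $y\ge1$, we have $y^2-1-2\ln y\le2(y-1)^2$. So the first bracket of (9) is at most $2(\sqrt u-\sqrt{u^\star})^2\le1/(2m_g)$, and this also holds when $u^\star=0$. For $y\ge0$, we have $e^{-y}-1+y\le y^2/2$. So the second bracket is at most $1/(2m_g)$. This proves the claim.

Apply Markov's inequality to (10), with a union bound over the product of the grids. With probability at least $1-\delta$, for all $\rho$,
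$$\sum_gm_g\,\mathrm{kl}_+\big(\widehat C_g(\rho)\|C_g(\rho)\big)\le\mathrm{KL}(\rho\|\pi)+\ln\frac1\delta+\sum_g\ln\Big(3e^2m_g^{3/2}\ln\frac e{1-t}\Big).$$
Since $3e^2<23$, this gives (5). ∎

### A.4 Proof of (6)

For an integer $k\ge1$, let
$$Z_k:=\sup_{\rho:\ \mathrm{KL}(\rho\|\pi)<k}\ \sum_g\omega_g\big(C_g(\rho)-\widehat C_g(\rho)\big).$$
We first show that $\mathbb EZ_k\le\sigma_\omega\sqrt k$.

Restrict the supremum to a finite ordered family, and let $\rho_S$ be its first maximizer. It depends only on $S$, and it is invariant under permutations within each group. Set
$$p_g=\mathbb E\,\widehat C_g(\rho_S),\qquad r_g=\mathbb E\,C_g(\rho_S),\qquad \kappa_g=\frac{\mathbb E\min\{N_g,m_g\}}{m_g}.$$
Since $\mathbb E(m_g-N_g)_+=\frac12\mathbb E|N_g-m_g|\le\frac12\sqrt{m_g}$, we have $1-\frac1{2\sqrt{m_g}}\le\kappa_g<1$.

The mean of $[q_{\rho_S}(z_{g,i})]_w$ is $p_g$ for $i\le m_g$, by symmetry. It is $r_g$ for $i>m_g$, by independence. As $N_g$ is independent of the examples and has mean $m_g$,
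$$\mathbb E\sum_{i\le N_g}[q_{\rho_S}(z_{g,i})]_w=m_g\tilde p_g,\qquad\text{where }\tilde p_g:=\kappa_gp_g+(1-\kappa_g)r_g\in w.$$
Lemma A.4 and Jensen's inequality give, for all admissible pairs,
$$\sum_gm_g\Lambda_{u_g,v_g}(\tilde p_g,r_g)=\mathbb E\,X(\rho_S)\le k.$$

If $\tilde p_g<r_g$, then $\tilde p_g>0$, and we choose the pair $(u^\star,v^\star)$ associated with $(\tilde p_g,r_g)$. Otherwise we choose $(1,1)$. By (9) and Pinsker's inequality,
$$2\sum_gm_g\kappa_g^2\,(r_g-p_g)_+^2\le\sum_gm_g\,\mathrm{kl}_+(\tilde p_g\|r_g)\le k.$$
Since $m_g\kappa_g^2\ge(\sqrt{m_g}-\frac12)^2$, the Cauchy–Schwarz inequality gives $\sum_g\omega_g(r_g-p_g)\le\sigma_\omega\sqrt k$. Hence $\mathbb EZ_k\le\sigma_\omega\sqrt k$.

Changing one example of group $g$ changes $Z_k$ by at most $\omega_g(t-s)/m_g$. The inequality of McDiarmid (1989) states that a function $Z$ of independent variables with bounded differences $d_i$ satisfies $\mathbb P[Z>\mathbb EZ+y]\le\exp(-2y^2/\sum_id_i^2)$. Here $\sum_id_i^2\le2(t-s)^2\sigma_\omega^2$. So, with probability at least $1-\frac\delta{k(k+1)}$,
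$$Z_k\le\sigma_\omega\Big[\sqrt k+(t-s)\sqrt{\ln\tfrac{k(k+1)}\delta}\Big].$$
Take a union bound over $k$, and use $k=\lfloor\mathrm{KL}(\rho\|\pi)\rfloor+1$ for each $\rho$. This proves (6). ∎

## B Proof of Theorem 4.7

### B.1 Upper bound

Fix $\eta\in(0,1)$ and let $\gamma'=(1-\eta)\gamma$. Apply (8) at level $\delta/2$ with the single window $[\frac{1-\gamma'}2,\frac{1+\gamma'}2]$. By Lemma 4.2, uniformly over the posteriors in the definition of $\mathcal E$, the vote $h=\operatorname{sign}H_\rho$ satisfies
$$\mathrm{RF}(h)\le\widehat{\mathrm{RF}}(h)+\frac{1+o(1)}{1-\eta}\,\mathcal E^\star+\beta_a+\beta_b,\qquad\text{where }\beta_g:=\mathbb P_{\mathcal D_g}\big[|H_\rho|<\gamma'\big].$$

We show that $\beta_g=o(\mathcal E^\star)$ by sampling voters, as in Schapire et al. (1998). Let $\tau=\eta\gamma/2$. Give a tuple $(h_1,\dots,h_T)$ the loss
$$\mathbf 1\Big[\Big|\tfrac1T\sum_ih_i(x)\Big|<\gamma-\tau\Big],$$
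and let $e_T=2e^{-T\tau^2/2}$. By Hoeffding's inequality, the mean of this loss under $\rho^{\otimes T}$ is at least $1-e_T$ where $|H_\rho|<\gamma'$. It is at most $e_T$ where $|H_\rho|\ge\gamma$, which includes the whole sample.

For a fixed tuple with true risk $R$ and empirical risk $\widehat R$ in group $g$,
$$\mathbb E\,e^{m_g(R/2-\widehat R\ln2)}=\big(e^{R/2}(1-R/2)\big)^{m_g}\le1.$$
Apply (2) with the prior $\pi^{\otimes T}$, and then Markov's inequality. With probability at least $1-\delta/4$, all the posteriors considered satisfy
$$(1-e_T)\,\beta_g\le2e_T+\frac{2\,(TK+\ln(4/\delta))}{m_g}.$$
Let $\zeta=K/\min\{m_a,m_b\}$, which tends to $0$, and let $T=\lceil2\tau^{-2}\ln(1/\zeta)\rceil$. Then $\beta_g=O(\zeta\ln(1/\zeta))$, whereas $\mathcal E^\star\ge\sqrt{\zeta/2}$. A union bound gives $\limsup\mathcal E/\mathcal E^\star\le1/(1-\eta)$. Letting $\eta\to0$ concludes. ∎

### B.2 Lower bound

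Fix an integer $d$. The inputs are the $2d$ points $(j,o)\in\{1,\dots,d\}\times\{\pm1\}$ and two further points $x_a,x_b$. For $\epsilon\in\{\pm1\}^d$, define
$$h_\epsilon(j,o)=o\,\epsilon_j,\qquad h_\epsilon(x_a)=-1,\qquad h_\epsilon(x_b)=+1.$$
Let $V=1/m_a+1/m_b$ and $\theta=V^{1/4}$. In group $g$, the input is $x_g$ with probability $\theta$, and is otherwise uniform on the $2d$ points. Every $h_\epsilon$ then has $R_a-R_b=\theta$, which tends to $0$.

Let $\hat\theta_g$ be the frequency of $x_g$ in $S_g$. Let $W_g\in\mathbb R^d$ be the mean over $S_g$ of the vector equal to $o\,\mathbf e_j$ at $(j,o)$ and to $0$ at $x_g$. Then
$$\widehat R_a(h_\epsilon)-\widehat R_b(h_\epsilon)=\tfrac12(\hat\theta_a+\hat\theta_b)-\tfrac12\langle\epsilon,W_a-W_b\rangle.$$

Let $m_a,m_b\to\infty$. The vector $Y=\sqrt{d/V}\,(W_a-W_b)$ is centered with covariance $(1-\theta)I_d$. It is a sum of independent terms of norm at most $\sqrt{d/\min_gm_g}$. By the Lindeberg central limit theorem, it converges in law to $Z\sim\mathcal N(0,I_d)$.

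Moreover, $\hat\theta_g-\theta=o_P(\sqrt V)$ and $\theta/\sqrt V\to\infty$. So all $2^d$ empirical differences are positive with probability tending to one, and
$$\mathrm{RF}(h_\epsilon)-\widehat{\mathrm{RF}}(h_\epsilon)=\frac{\sqrt V}2\Big(\frac{\langle\epsilon,Y\rangle}{\sqrt d}+o_P(1)\Big).$$

Suppose that, for some prior and some $\Sigma\subset\{\pm1\}^d$, each $h_\epsilon$ with $\epsilon\in\Sigma$ equals $\operatorname{sign}H_\rho$ for a posterior with $\mathrm{KL}(\rho\|\pi)\le K$ and $|H_\rho|\ge\gamma$ everywhere. By the portmanteau theorem,
$$\mathbb P\Big[\max_{\epsilon\in\Sigma}\frac{\langle\epsilon,Z\rangle}{\sqrt d}>y\Big]>\delta\quad\Longrightarrow\quad\liminf_{m_a,m_b\to\infty}\frac{\mathcal E}{\mathcal E^\star}\ge\frac{\gamma\,y}{\sqrt{2K}}.\tag{11}$$
We use two choices of $\Sigma$, each with the uniform prior on $\{h_\epsilon:\epsilon\in\Sigma\}$.

**Orthogonal voters.** Let $d$ be the largest power of two not exceeding $e^K$, and let $\Sigma$ be the set of rows of a Hadamard matrix of order $d$. Dirac posteriors have margin $1$ and KL divergence $\ln d\le K$. The maximum in (11) is that of $d$ independent standard Gaussian variables, which is $(1+o_P(1))\sqrt{2K}$ as $K\to\infty$. This gives the lower bound $\gamma$.

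**Noisy voters.** Suppose $\gamma\le\frac34$. Let $I_\gamma=\mathrm{kl}(\frac{1+\gamma}2\|\frac12)$, $d=\lfloor K/I_\gamma\rfloor$ and $\Sigma=\{\pm1\}^d$. The posterior attached to $\epsilon$ flips each of its signs independently with probability $\frac{1-\gamma}2$. Its vote is $h_\epsilon$, its margin is at least $\gamma$, and its KL divergence is $dI_\gamma\le K$.

The maximum in (11) equals $\|Z\|_1/\sqrt d=(\mu_1+o_P(1))\sqrt d$, where $\mu_1=\mathbb E|Z_1|$ satisfies $\mu_1^2>0.636$. This gives the lower bound $\mu_1\gamma/\sqrt{2I_\gamma}$. The quantity
$$\frac{2I_\gamma}{\gamma^2}=\sum_{i\ge1}\frac{\gamma^{2i-2}}{i(2i-1)}$$
increases with $\gamma$. At $\gamma=\frac34$ it is below $1.13$, because $I_{3/4}<0.317$. The lower bound is therefore at least $\sqrt{0.636/1.13}>\frac34$.

Together, the two constructions give $\max\{\gamma,\frac34\}$ for every $\gamma\in(0,1]$. ∎
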